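# Lightweight Higher-Order Objective Rectification: A Power Law Between Bits and Rounds for Convex Polynomial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective rectification replaces the global loss of a federated system by a Taylor surrogate. A surrogate of order $q$ in dimension $d$ has about $d^q$ coefficients, which makes high orders expensive to communicate. We show that convexity permits a continuous trade-off. Fix an even $q\ge4$ and a message size $d^2\le B\le d^q$, and assume full participation and unlimited computation. Up to logarithmic factors, every polynomially conditioned convex form of degree $q$ has a $B$-bit surrogate with multiplicative error $\sqrt{d^q/B}$, and this error is optimal. We use such surrogates to minimize an average of convex polynomials of degree $q$ over a known convex set. This takes $\tilde O((d^q/B)^{1/(2q-2)})$ rounds, which improves to $\tilde O((d^q/B)^{1/(3q-1)})$ when $B\ge d^{q-2}$. Conversely, at inverse-polynomial accuracy, every two-client protocol needs $\tilde\Omega((d^q/B)^{1/(3q+2)})$ rounds in the worst case, whatever its messages encode. The upper bounds extend to highly smooth convex losses, where they multiply the iteration count of the optimal tensor method.

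## 1 Introduction

In Federated Learning (FL), each client sees only its own part of the objective [McMahan *et al.*, 2017]. One response is to give the clients an approximation of what they cannot see. HaFedHo [Lu *et al.*, 2026] does this with a first-order Taylor expansion. Its authors attribute the remaining gap to centralized training to that truncation. They ask for lightweight higher-order approximations and point to a trade-off between cost and accuracy.

We study this trade-off when the cost is communication. Taylor expansions offer only a few message sizes: $d$ numbers for a gradient, $d^2$ for a Hessian, $d^4$ for a fourth derivative. A client with $B\ll d^4$ bits per round can drop the fourth derivative or spend $d^4/B$ rounds sending it. Standard compression gives an error proportional to the norm of the tensor, which can overwhelm the flat directions of the loss.

Convexity offers another option. At a shared random point, each client sends a Gaussian vector whose covariance is its Hessian there. The server adds these vectors and recovers all higher Taylor terms by Gaussian integration by parts. If the random points have the right shape, the error is measured against the objective's own curvature.

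Our contributions are the following. They hold for fixed even $q\ge4$, in the model of Section 2.

- **Optimal lightweight surrogates.** For convex forms of degree $q$ and $d^2\le B\le d^q$, the best multiplicative error of a $B$-bit surrogate is $\sqrt{d^q/B}$, up to logarithmic factors in the dimension and conditioning.
- **A power law between bits and rounds.** For convex polynomial losses and $d^{q-2}\le B\le d^q$, we need only $\tilde O((d^q/B)^{1/(3q-1)})$ rounds. For convex quartics and Hessian-sized messages this is $\tilde O(d^{2/11})$. Accuracy and the number of clients enter only through logarithms.
- **A lower bound for arbitrary messages.** For constrained problems with two clients and inverse-polynomial accuracy, no protocol has an exponent below $1/(3q+2)$.

## 2 Preliminaries

### 2.1 Federated Learning

Client $i\in[n]$ holds a convex function $f_i$ on $\mathbb R^d$. Everyone knows a nonempty compact convex subset $\mathcal C$ of the Euclidean unit ball. The task is
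$$\min_{w\in\mathcal C}\Big[\Gamma(w):=\frac1n\sum_{i=1}^n f_i(w)\Big].$$
We write $w^*$ for a minimizer and $\Gamma^*=\Gamma(w^*)$. An *$\varepsilon$-solution* is a point of $\mathcal C$ with value at most $\Gamma^*+\varepsilon$.

In each round of a protocol with *bandwidth* $B$, every client sends at most $B$ bits to the server. The server may then broadcast anything it knows, and it produces the final output. Computation and shared randomness are free.

### 2.2 Taylor Terms

Fix an even integer $q\ge4$. A *form* is a homogeneous polynomial. For a function $p$, put
$$p_j(w;h)=\frac{\nabla^jp(w)[h]^j}{j!},\qquad D_p(w;h)=p(w+h)-p(w)-\langle\nabla p(w),h\rangle .$$
For $M\succ0$ let $\|h\|_M^2=h^\top Mh$.

Constants $c,C$ and those hidden in $\lesssim$ depend only on $q$. The symbols $\tilde O,\tilde\Omega$ also hide powers of logarithms of $n,d,1/\varepsilon$, and of the parameters $1/\Delta,1/\alpha,1/\rho,1+L$ introduced below.

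We use two standard facts.

- **(F1)** All norms on polynomials of bounded degree in one or two variables are equivalent.
- **(F2)** If $P$ has degree at most $q$ and $g$ is Gaussian, then $(\mathbb E P(g)^4)^{1/4}\lesssim\mathbb E|P(g)|$, in every dimension [Janson, 1997, Chapter 5].

## 3 Related Works

**Surrogates for the Global Loss.** First-order corrections appear in DANE [Shamir *et al.*, 2014] and HaFedHo. FedNL [Safaryan *et al.*, 2022] compresses Hessian updates. Zhang [2026] studies third-order Taylor surrogates.

**Compressing Norms.** The closest results concern the special forms $\|Ax\|_q^q$. Approximating one within a constant factor at all points takes $\tilde\Theta(d^{q/2+1})$ bits [Cohen and Peng, 2015; Li *et al.*, 2020]. Woodruff and Yasuda [2022] give trade-offs between space and distortion for them. These methods work with the rows of $A$. A general convex form has no such rows, and we show that it needs $\tilde\Omega(d^q)$ bits at constant distortion.

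**Higher-Order Optimization.** Optimal tensor methods build on Monteiro and Svaiter [2013]; see Carmon *et al.* [2022]. The highest odd derivative can be omitted [Nesterov, 2021b; Dorn, 2026]. For $\ell_q$ regression, Jambulapati *et al.* [2022] combine Lewis weights with acceleration and use $\tilde O(d^{(q-2)/(3q-2)})$ linear solves, which is $\tilde O(d^{1/5})$ for $q=4$. Our accelerated protocol follows their outline, with our surrogate in place of Lewis weights.

**Communication Lower Bounds.** Arjevani and Shamir [2015] prove multi-round bounds under a structural assumption on the algorithm, and one-round bounds without it. Ghadiri *et al.* [2024] study total bit complexity for regression and linear programming. Our lower bound uses pointer chasing [Nisan and Wigderson, 1993] in the style of Dziembowski and Pietrzak [2007]. We analyze it with the partition of Göös *et al.* [2017], as Mao *et al.* [2025] do for ordinary pointer chasing. The new ingredient is the encoding of nearly $d^q$ bits in a convex form.

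## 4 Methodology

### 4.1 Motivation

The Taylor terms of a convex polynomial cannot cancel one another by more than a constant factor. Approximating each term therefore approximates the curvature of the whole function.

**Proposition 1.** *Let $p$ be a convex polynomial of degree at most $q+2$. Then:*

1. $\sum_{j\ge2}|p_j(w;h)|\lesssim D_p(w;h)\le2\sum_{j\ge2\text{ even}}|p_j(w;h)|$.
2. $D_p(w;\theta h)\lesssim\theta^2D_p(w;h)$ *for $|\theta|\le3$, and* $D_p(w+h;-h)\lesssim D_p(w;h)$.
3. $\nabla^2p(w+z)[h,h]\lesssim D_p(w;z)+D_p(w;h)$.

*Proof.* On $[0,1]$, the polynomial $\theta\mapsto D_p(w;\theta h)$ lies between $0$ and $D_p(w;h)$. Fact (F1) bounds its coefficients. The upper bound in part 1 follows by adding $D_p(w;-h)\ge0$. Part 2 follows from part 1 and the identity
$$D_p(w;h)+D_p(w+h;-h)=\sum_{j\ge2}j\,p_j(w;h).$$
For part 3, apply (F1) to $(s,t)\mapsto D_p(w;sz+th)$ on the triangle $s,t\ge0$, $s+t\le1$. □

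### 4.2 The Square-Root Sketch

For $A\succ0$ define the random *probe*
$$z_A=\sigma\,(dA)^{-1/2}g,$$
where $g\sim N(0,I)$ and $\sigma\sim\mathrm{Unif}[\tfrac12,1]$ are independent.

> **Algorithm 1: Square-Root Sketch**
>
> **Input:** point $w$, level $\Delta$, size $S$, failure probability $\alpha$.
>
> 1. Set $A_0=I$ and $k_0=\lceil\log_2(4/\Delta)\rceil$. For $k=0,\dots,k_0$:
>    - Client $i$ uploads a rounded copy of $\mathbb E\nabla^2f_i(w+z_{A_k})/\Delta$. Let $H_k$ be the exact average of these matrices.
>    - The server forms $\hat H_k$ with $H_k+I\preceq\hat H_k\preceq H_k+2I$, and sets $A_{k+1}=A_k/2+\hat H_k$.
> 2. Set $A=A_{k_0}$ and $M=A_{k_0+1}$.
> 3. Draw $J=\lceil C(d+\log(1/\alpha))\rceil$ groups of $\lceil S/d^2\rceil$ independent shared probes $z_A$. For each probe:
>    - Client $i$ independently draws $v_i\sim N(0,\nabla^2f_i(w+z_A))$ and uploads a rounded copy.
>    - The server keeps $v=n^{-1/2}\sum_iv_i$.
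> 4. The server fits forms $\tilde\Gamma_2,\dots,\tilde\Gamma_q$ to these vectors, as in Appendix A.

**Shaping the Probes.** Step 1 plays the role of a Lewis-weight iteration. It finds an ellipsoid that contains the relevant sublevel set, up to a constant factor, while probes shaped like it raise $\Gamma$ by only $O(\Delta)$ on average.

**Aggregation.** Given the probe, $v\sim N(0,\nabla^2\Gamma(w+z_A))$. The server needs only sums of messages, and heterogeneity among clients adds no variance.

**The Rectified Objective.** The resulting surrogate for $\Gamma(w+h)$ is
$$\varphi(w+h)=\Gamma(w)+\langle\nabla\Gamma(w),h\rangle+\sum_{j=2}^q\tilde\Gamma_j(h).\tag{1}$$

### 4.3 Theoretical Analysis

**Assumption 1 (Polynomial Losses).** *Each $f_i$ is a convex polynomial of degree at most $q+2$, with $|f_i|\le1$ on the unit ball. Any terms of degree above $q$ are common to all clients and known to the server.*

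The main case is degree at most $q$. The extra terms accommodate the regularizer of a tensor method.

**Assumption 2 (Smooth Losses).** *Each $f_i\in C^{q+2}(\mathbb R^d)$ is convex, $\|\nabla^{q+2}f_i\|\le L$ everywhere in operator norm, and $|f_i|\le1$ on the unit ball.*

**Theorem 1 (Estimation Error).** *Under Assumption 1, let $\|w\|\le1$, $0<\Delta\le2$ and $d^2\le S\le d^q$. Algorithm 1 uses $\tilde O(1)$ exchanges and $\tilde O(S)$ bits per client. It guarantees*
$$\|h\|_M^2\lesssim1+D_\Gamma(w;h)/\Delta\qquad\text{for }\|h\|\le2.\tag{2}$$
*With probability at least $1-\alpha$, it also guarantees*
$$|\tilde\Gamma_j(h)-\Gamma_j(w;h)|\lesssim\Delta\sqrt{d^j/S}\;\|h\|_M^j\qquad\text{for all }h\text{ and }2\le j\le q.\tag{3}$$

*Proof.* See Appendix A. □

**Corollary 1 (Multiplicative Surrogates).** *Let the $f_i$ be convex forms of degree $q$, with $f_i(h)\le\|h\|^q$ and $\Gamma(h)\ge\rho\|h\|^q$ for some $\rho>0$. Let $d^2\le B\le d^q$. From $\tilde O(B)$ bits per client, the server obtains, with probability at least $0.99$, a function $\tilde\Gamma$ with*
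$$\Gamma\le\tilde\Gamma\le C\sqrt{d^q/B}\;\Gamma\quad\text{on }\mathbb R^d.$$
*When $n=1$, one message suffices.*

*Proof.* Take $w=0$, $\Delta=\rho$ and $S=B$. If $\Gamma(h)=\rho$, then $\|h\|\le1$, so $\|h\|_M\lesssim1$ by (2). Homogeneity gives $\rho\|h\|_M^q\lesssim\Gamma(h)$ for all $h$. By (3), the function $\tilde\Gamma_q+C\rho\sqrt{d^q/B}\|\cdot\|_M^q$ works. A single client can run Step 1 alone. □

**Theorem 2 (Convergence).** *Under Assumption 1, let $d^2\le B\le d^q$. A protocol with bandwidth $B$ finds an $\varepsilon$-solution with probability at least $1-\alpha$ in $\tilde O((d^q/B)^\gamma)$ rounds, where*
$$\gamma=\begin{cases}1/(3q-1),&B\ge d^{q-2},\\ 1/(2q-2),&\text{otherwise.}\end{cases}$$

**Corollary 2 (Smooth Losses).** *Under Assumption 2, with the same $B$, $\gamma$ and success probability, the number of rounds is*
$$\tilde O\Big((d^q/B)^\gamma\,\big(1+(L/\varepsilon)^{2/(3q+4)}\big)\Big).$$

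*Proofs.* See Appendix B. □

**Analysis:** The factor $(L/\varepsilon)^{2/(3q+4)}$ is the iteration count of the optimal centralized method of order $q+1$. For $q=4$, the first case of Theorem 2 covers every bandwidth from $d^2$ to $d^4$. In that range, shrinking messages by a factor $t$ raises our bound on the rounds by only $t^{1/11}$.

## 5 Limits of Arbitrary Protocols

**Theorem 3 (Lower Bound).** *Let $d$ be sufficiently large and $d^2\le B\le d^q$. Consider a two-client protocol with bandwidth $B$ and $R\ge1$ rounds. Its inputs are any admissible $\mathcal C$ and any convex forms of degree $q$ with $d^{-2q}\|w\|^q\le f_i(w)\le\|w\|^q$.*

1. *If on every input it returns $\hat w\in\mathcal C$ with $\Gamma(\hat w)\le\kappa\Gamma^*$ with probability at least $2/3$, then*
$$\kappa\gtrsim\sqrt{d^q/B}\;(R\log d)^{-(3q+2)/2}.$$
2. *If on every input it returns a $d^{-3q}$-solution with probability at least $2/3$, then*
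$$R\gtrsim(d^q/B)^{1/(3q+2)}/\log d.$$

*Proof.* See Appendix C. □

**Analysis:** If each client could send a surrogate with multiplicative error $\kappa$, the server would obtain a $\kappa$-approximation in one round. Part 1 therefore shows that Corollary 1 is optimal up to logarithms. It also shows that polylogarithmically many rounds improve the approximation factor only by logarithms. Part 2 shows that polynomial dependence on $d^q/B$ in Theorem 2 is necessary.

## 6 Limitations and Future Work

The surrogate trade-off is tight up to logarithms, but the exponent for rounds is not. For quartics it lies between $1/14$ and $1/11$. The gap is wider when $q\ge6$ and $B<d^{q-2}$. The lower bound uses a public polytope that may have exponentially many vertices, so it does not cover unconstrained problems.

The upper bounds need convex losses and full participation. They count only uplink bits, and the server's fitting step uses an exponentially large net. An efficient decoder would be needed before the method could be used in practice.

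## 7 Conclusion

For convex polynomial losses, higher-order rectification does not require sending the highest-order tensors. Random square roots of Hessians give surrogates of optimal accuracy, up to logarithms, for convex forms at every size between $d^2$ and $d^q$ bits. At high accuracy with two clients, the price in rounds lies between two small powers of the compression ratio.

# Supplementary Material

## A Proof of Theorem 1

Write $D(h)=D_\Gamma(w;h)$. By (F1) and polarization, the homogeneous parts of each $f_i$ have operator norm $\lesssim1$. Since $A_k\succeq I$, all matrices in Step 1 have norm $\lesssim1/\Delta$. Step 1 therefore costs $\tilde O(d^2)$ bits.

**The probes have small energy.** We claim that
$$\mathbb E D(z_{A_{k+1}})\lesssim\Delta\qquad(k\ge0).\tag{4}$$
Let $\Sigma=(dA_k)^{-1}$ and $\Sigma'=(2dA_{k+1})^{-1}\preceq\Sigma$. Take independent $\xi\sim N(0,\Sigma')$ and $\zeta\sim N(0,\Sigma-\Sigma')$, and define
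$$\phi(s,t)=\mathbb E\big[\Gamma(w+s\zeta+t\xi)-\Gamma(w+s\zeta)\big].$$
This polynomial is nonnegative by Jensen's inequality. It is convex in $t$ and vanishes at $t=0$, so it is nondecreasing for $t\ge0$.

The probe $z_{A_{k+1}}$ has the law of $\sqrt2\sigma\xi$. Proposition 1(2), then (F1), then monotonicity give
$$\mathbb ED(z_{A_{k+1}})\lesssim\phi(0,\tfrac12)\lesssim\mathbb E_\sigma\phi(\sigma,\tfrac12)\le\mathbb E_\sigma\phi(\sigma,\sigma).$$
By convexity and Gaussian integration by parts, the last quantity is at most
$$\mathbb E\langle\nabla\Gamma(w+\sigma(\zeta+\xi)),\sigma\xi\rangle
=\mathbb E\big[\sigma^2\operatorname{tr}\big(\Sigma'\nabla^2\Gamma(w+z_{A_k})\big)\big]\le\Delta\operatorname{tr}(\Sigma'H_k).$$
Since $H_k\preceq A_{k+1}$, the trace is at most $1/2$. This proves (4).

**Proof of (2).** By (4) and Proposition 1(3), $h^\top H_kh\lesssim1+D(h)/\Delta$ for $k\ge1$. Also
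$$M=2^{-k_0}A_1+\sum_{k=1}^{k_0}2^{k-k_0}\hat H_k,$$
and the first term has norm $\lesssim1$. This gives (2).

**An unbiased estimator.** Random rank-one Hessian estimates were used by Martens *et al.* [2012]. We combine them with Hermite weights.

Choose a fixed polynomial $\omega$ with $\mathbb E[\omega(\sigma)\pi(\sigma)]=\pi(0)$ for every polynomial $\pi$ of degree at most $q$. It exists by Riesz representation in this finite-dimensional space. Fix $h$ with $\|h\|_M=1$. Put $\tau=\sqrt d\,\|h\|_A\le\sqrt{2d}$, and let $e=(dA)^{1/2}h/\tau$, a unit vector. With $\mathrm{He}_k$ the probabilists' Hermite polynomial, define
$$Y_j(h)=\frac{\omega(\sigma)}{j!}\Big(\frac\tau\sigma\Big)^{j-2}\mathrm{He}_{j-2}(\langle g,e\rangle)\,\langle v,h\rangle^2.$$

Given the probe, $\langle v,h\rangle$ is a centered Gaussian with variance $V=\nabla^2\Gamma(w+z_A)[h,h]$. Integrating by parts $j-2$ times in the direction $e$ gives
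$$\mathbb E[Y_j(h)\mid\sigma]=\omega(\sigma)\,\mathbb E[\Gamma_j(w+z_A;h)\mid\sigma].$$
The last conditional expectation is a polynomial in $\sigma$ of degree at most $q$, with value $\Gamma_j(w;h)$ at zero. Hence $\mathbb EY_j(h)=\Gamma_j(w;h)$.

Next, $\mathbb E[V\mid\sigma]$ is a nonnegative polynomial in $\sigma$ with mean $\Delta h^\top H_{k_0}h\le\Delta$. By (F1) it is $\lesssim\Delta$ on $[\frac12,1]$. Since $V\ge0$, (F2) gives $\mathbb E[V^4\mid\sigma]\lesssim\Delta^4$. The conditional fourth moment of $\langle v,h\rangle$ is $3V^2$, so Cauchy–Schwarz yields
$$\mathbb EY_j(h)^2\lesssim\Delta^2d^{j-2}.$$

**Fitting the forms.** Take a $c$-net $\mathcal N$ of the $M$-unit sphere with $|\mathcal N|\le C^d$. For small $c$, the supremum of the absolute value of any form of degree at most $q$ on that sphere is at most twice its maximum on $\mathcal N$.

By Chebyshev's inequality, a group mean of $Y_j(h)$ is within $C\Delta\sqrt{d^j/S}$ of $\Gamma_j(w;h)$ with probability at least $3/4$. The median of the $J$ group means has this accuracy except with probability $e^{-J/8}$. A union bound covers all $j$ and all $h\in\mathcal N$, except with probability $\alpha/2$.

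For each $j$, the server chooses a form of degree $j$ that minimizes its largest deviation from these medians. Comparing with the true form proves (3).

**Rounding.** Except with probability $\alpha/2$, all $g$ and $v_i$ are bounded by a polynomial in $n,d,1/\alpha$. Then $\tilde O(1)$ bits per coordinate change every $Y_j(h)$ by at most $\Delta d^{-q}$, which (3) absorbs. The cost is $\tilde O(dJ\lceil S/d^2\rceil)=\tilde O(S)$ bits. □

## B Proofs of Theorem 2 and Corollary 2

Throughout, $\delta$ is the inverse of a sufficiently large polynomial in the parameters. All transmitted values and derivatives are polynomially bounded, so $\tilde O(1)$ bits per entry determine the models below to within $\delta$. Each sketch is run with a failure probability small enough for a union bound.

### B.1 Two Tools

The first tool is iterative refinement [Adil *et al.*, 2019]. The second is a version of acceleration by segment search [Nesterov, 2021c]. We prove the versions we need.

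**Lemma 1.** *Let $G$ be convex and differentiable, let $w\in\mathcal C$, and let $C_0\ge1$. Suppose that*
$$D_G(w;h)\le m(h),\qquad m(\theta h)\le C_0\theta^2D_G(w;h)\quad\text{for all }h\text{ and }\theta\in[0,1].$$
*If $h$ is a $\delta$-minimizer of $\langle\nabla G(w),h\rangle+m(h)$ over $\mathcal C-w$, then*
$$G(w+h)-\min_{\mathcal C}G\le(1-1/C_0)\big(G(w)-\min_{\mathcal C}G\big)+\delta.$$

*Proof.* Let $w+h^*$ minimize $G$ over $\mathcal C$. The model bounds $G(w+h)-G(w)$ from above. At $h^*/C_0$, its value is at most $(G(w+h^*)-G(w))/C_0$. □

**Lemma 2.** *Let $k\in\{q,q+2\}$, and let $\lambda>0$ and $M\succeq I$ be polynomially bounded. Suppose $w_0\in\mathcal C$, $\Gamma(w_0)-\Gamma^*\le\Delta$ and $\|w_0-w^*\|_M\lesssim1$. A $(\Delta/2)$-solution can be found from $\tilde O(1+(\lambda/\Delta)^{2/(3k-2)})$ solutions and values, accurate to within $\delta$, of problems*
$$\min_{w\in\mathcal C}\ \Gamma(w)+\tfrac\lambda k\|w-y\|_M^k,\qquad y\in\mathcal C.\tag{5}$$

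*Proof.* All norms, inner products, gradients and projections in this proof refer to $M$. Start with $u_0=w_0$. At step $t$, put $P_t(w)=\frac\lambda k\operatorname{dist}(w,[w_t,u_t])^k$.

The value of (5) is convex and Lipschitz in $y$. Ternary search along $[w_t,u_t]$ therefore gives an $\tilde O(\delta)$-minimizer $w_{t+1}$ of $\Gamma+P_t$ in $\tilde O(1)$ calls. Indeed, by convexity, each wrong comparison raises the minimum over the retained interval by only $O(\delta)$.

Let $r_t=\operatorname{dist}(w_{t+1},[w_t,u_t])$ and $g_t=-\nabla P_t(w_{t+1})$, so that $\|g_t\|=\lambda r_t^{k-1}$. Compare $w_{t+1}$ with $w_{t+1}+\sqrt\delta(w-w_{t+1})$, using the smoothness of $P_t$. This gives
$$\Gamma(w)\ge\Gamma(w_{t+1})+\langle g_t,w-w_{t+1}\rangle-\delta'\qquad(w\in\mathcal C),\tag{6}$$
where $\delta'$ is $\sqrt\delta$ times a polynomial in the parameters. The projection inequality gives
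$$\langle g_t,w-w_{t+1}\rangle\ge\lambda r_t^k\qquad(w\in[w_t,u_t]).\tag{7}$$
Let $u_{t+1}$ be the projection of $u_t-\frac\Delta4g_t/\|g_t\|^2$ onto $\mathcal C$, or $u_t$ if $g_t=0$.

Run $K$ steps, with $\delta'\le\Delta/(8K)$. Taking $w=w_t$ in (6) and (7) shows that
$$\Gamma(w_{t+1})\le\Gamma(w_t)-\lambda r_t^k+\delta'.$$
Suppose the final gap exceeds $\Delta/2$. Then every earlier gap exceeds $3\Delta/8$. Taking $w=w^*$ in (6) and $w=u_t$ in (7) gives $\langle g_t,u_t-w^*\rangle\ge\Delta/4$. So each step lowers $\|u_t-w^*\|^2$ by at least $\Delta^2/(16\|g_t\|^2)$. Summing,
$$\sum_t\lambda r_t^k\le\Delta,\qquad\sum_t\frac{\Delta^2}{\lambda^2r_t^{2k-2}}\lesssim1 .$$
For some $t$, both summands are at most $3/K$ times their respective sums. Eliminating $r_t$ gives $K^{3k-2}\lesssim(\lambda/\Delta)^2$. This is a contradiction for $K=\lceil C(1+(\lambda/\Delta)^{2/(3k-2)})\rceil$. □

### B.2 Proof of Theorem 2

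The initial gap is at most $2$. It suffices to turn a $\Delta$-solution $w$ into a $(\Delta/2)$-solution.

Optimality of $w^*$ gives $D_\Gamma(w^*;w-w^*)\le\Delta$. By Proposition 1(2) and (2), a sketch at $w$ with level $\Delta$ satisfies
$$\|w^*-w\|_M\le C_1.\tag{8}$$

**Any $B\ge d^2$.** Sketch with $S=B$, and send the gradients. This takes $\tilde O(1)$ rounds. Let $\theta=c(B/d^q)^{1/(2q-2)}$. Minimize (1), with the known Taylor terms of order above $q$ added, subject to $w+h\in\mathcal C$ and $\|h\|_M\le C_1\theta$.

For $2\le j\le q$ we have $\sqrt{d^j/B}\,\theta^{j-1}\le c$. This holds at $j=2$ and $j=q$, and the logarithm of the left side is affine in $j$. By (3), for small $c$ the model error on the feasible region is at most $\theta\Delta/16$.

By (8), the step $\theta(w^*-w)$ is feasible. The new gap is therefore at most $(1-\theta)$ times the old gap, plus $\theta\Delta/8$. The gap stays at most $\Delta$, and $O(1/\theta)$ repetitions bring it below $\Delta/2$.

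**The case $B\ge d^{q-2}$.** Let $t=(d^q/B)^{1/(3q-1)}$. Sketch once with $S=tB$, spreading the upload over $\tilde O(t)$ rounds. Put
$$\lambda=\Delta\sqrt{d^q/S}=\Delta\,t^{(3q-2)/2}.$$
By (8) and Lemma 2 with $k=q$, it suffices to solve $\tilde O(t)$ problems of the form (5). We show that each takes $\tilde O(1)$ rounds.

Let $G$ be the objective of (5), and let $x\in\mathcal C$. The clients send their values, gradients and derivatives of orders $2,4,\dots,q-2$ at $x$. This takes $\tilde O(d^{q-2})$ bits each. The difference $\Gamma_q(x;h)-\Gamma_q(w;h)$ depends only on the known terms of degree above $q$.

The server thus knows every even term $G_j(x;h)$ with $j\ne q$. By (3), it knows $G_q(x;h)$ to within $C\lambda\|h\|_M^q$. Call these estimates $\tilde G_j$, and set
$$m(h)=2\sum_{j\ge2\text{ even}}|\tilde G_j(h)|+2C\lambda\|h\|_M^q.$$
Proposition 1(1), applied to the regularizer, gives $\lambda\|h\|_M^q\lesssim D_G(x;h)$. Applied to $G$, it then shows that $m$ satisfies Lemma 1 with $C_0\lesssim1$. So $\tilde O(1)$ refinement steps solve (5). □

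### B.3 Proof of Corollary 2

We may assume $L\ge\varepsilon$. Apply Lemma 2 with $k=q+2$, $M=I$ and $\lambda=L$, for $\Delta=2,1,\frac12,\dots$. This needs $\tilde O(1+(L/\varepsilon)^{2/(3q+4)})$ problems (5). We reduce each one to $\tilde O(1)$ uses of Theorem 2.

Write its objective as $G=\Gamma+P$, where $P$ is the regularizer. At $x\in\mathcal C$, define
$$m_i(h)=2\sum_{j=2,4,\dots,q}\frac{\nabla^jf_i(x)[h]^j}{j!}+L\|h\|^k+P(x+h)+P(x-h)-2P(x).$$
The first sum is the Taylor polynomial of order $q+1$ of the convex function $f_i(x+h)+f_i(x-h)-2f_i(x)$. Its error is at most $L\|h\|^k$ in value and $L\|h\|^q$ in Hessian. Hence $m_i$ is convex, as in Nesterov [2021a]. The average $m$ satisfies
$$0\le m(h)-D_G(x;h)-D_G(x;-h)\le2L\|h\|^k.$$

Proposition 1(1), applied to $P$, gives $L\|h\|^k\lesssim D_G(x;h)$. The function $\theta\mapsto D_G(x;\theta h)$ is within $L\|\theta h\|^k$ of a polynomial of degree at most $k$ with no constant or linear term. On $[0,1]$ that polynomial is $O(D_G(x;h))$. By (F1), $D_G(x;\theta h)\lesssim\theta^2D_G(x;h)$ for $|\theta|\le1$.

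So $m$ satisfies Lemma 1. Each refinement step minimizes an average of convex polynomials whose terms of degree above $q$ are common and known. By Taylor's theorem and (F1), these polynomials are $O(1+L)$ on the unit ball. After rescaling, Theorem 2 applies. □

## C Proof of Theorem 3

### C.1 A Hard Communication Problem

Alice and Bob hold independent uniform strings $X^1,X^2\in\{0,1\}^N$. Let $\ell=12\lceil\log_2N\rceil$. A public map assigns to each $u\in\{0,1\}^\ell$ a set $\mathcal J(u)$ of $\ell$ positions.

Start from $u_0=0^\ell$. Obtain $u_t$ by reading the positions $\mathcal J(u_{t-1})$ of Alice's string if $t$ is odd, and of Bob's string if $t$ is even.

**Lemma 3.** *Let $N=256RB$ and $B\ge16\log_2N$. For some map $\mathcal J$, no $R$-round protocol with bandwidth $B$ outputs $u_{R+1}$ with probability above $0.1$.*

*Proof.* For $Z\subseteq[N]$ with $|Z|\le N/64$, call $u$ *bad for $Z$* if more than half of $\mathcal J(u)$ lies in $Z$. For a random map this has probability at most $2^\ell64^{-\ell/2}=4^{-\ell}$, independently over $u$. Since $2^N(2^\ell4^{-\ell})^N<1$, some map has fewer than $N$ bad strings for every such $Z$. Fix this map and the protocol's randomness.

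For each player we maintain a set $\mathcal X$ of possible inputs and a set $Z$ of positions on which those inputs agree. Conditioned on what has been revealed, the two inputs are independent and uniform on their sets. Each player has a potential
$$\Phi=N-|Z|/2-\log_2|\mathcal X|\ \ge\ |Z|/2,$$
initially zero. We use two operations.

*Revealing $b$ bits.* This raises $\Phi$ by at most $b+\log_2N$, except with probability $1/N$.

*Restoring density.* Partition $\mathcal X$ greedily. In the remaining set $\mathcal X'$, choose a maximal, possibly empty, $I\subseteq[N]\setminus Z$ on which some pattern has frequency at least $2^{-|I|/2}$. Split off the inputs with that pattern, and add $I$ to their fixed positions. Continue until nothing remains, then reveal the part containing the true input.

By maximality, within that part every pattern on a set $I'$ of unfixed positions has probability at most $2^{-|I'|/2}$. The potential rises by at most $\log_2(|\mathcal X|/|\mathcal X'|)$. This is at most $\log_2N$, except with probability $1/N$.

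The invariant after $t$ rounds is that $u_0,\dots,u_t$ and all messages so far are fixed, and that each value of $u_{t+1}$ has probability at most $N^{-3}$. It holds at $t=0$. Suppose $u_{t+1}$ belongs to Alice; the other case is symmetric.

1. Reveal Bob's next message and restore the density of his set. This does not change Alice's distribution. Provided Bob's set $Z$ has size at most $N/64$, the string $u_{t+1}$ is bad for it with probability at most $N^{-2}$.
2. Reveal Alice's message and $u_{t+1}$. If $u_{t+1}$ is not bad, each value of $u_{t+2}$ has probability at most $2^{-\ell/4}\le N^{-3}$.

Outside events of total probability $4/N$ per round, the invariant persists and each potential rises by at most $B+\ell+2\log_2N\le2B$. Thus $|Z|\le4RB=N/64$ throughout, as required. The success probability is at most $4R/N+N^{-3}<0.1$. □

### C.2 Convex Forms with Many Spikes

Let $\mu=(q-1)!!$, so that $\mathbb E\langle g,w\rangle^q=\mu\|w\|^q$ for $g\sim N(0,I)$.

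**Lemma 4.** *Let $g_1,\dots,g_{K'}$ be independent standard Gaussian vectors, where $K'\le K$ and $1\le K\le d^q$. Put $W=C\sqrt{Kd\log d}$. With probability $1-o(1)$, the following form is convex:*
$$\sum_{j\le K'}\big(\langle g_j,w\rangle^q-\mu\|w\|^q\big)+W\|w\|^q.$$

*Proof.* Fix unit vectors $w,h$. The variables $U_j=\langle g_j,w\rangle^{q-2}\langle g_j,h\rangle^2$ are nonnegative and have bounded second moments. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\Pr\Big[\sum_j(U_j-\mathbb EU_j)\le-t\Big]\le e^{-ct^2/K}.$$
Take a union bound over a $d^{-2q}$-net of pairs $(w,h)$, which has size $e^{O(d\log d)}$. When all $\|g_j\|\le2\sqrt d$, the centered sum is $O(d^{3q/2})$-Lipschitz. So with probability $1-o(1)$ it is at least $-W/q$ for all unit $w,h$.

The Hessian of the form in direction $h$ is $q(q-1)$ times this sum, plus at least $qW$. It is therefore nonnegative. □

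### C.3 The Reduction

**Parameters.** Put $\kappa_0=\sqrt{d^q/B}\,(R\log d)^{-(3q+2)/2}$. If $\kappa_0<1$, both claims are immediate, so assume $\kappa_0\ge1$. Take $N,\ell,\mathcal J$ from Lemma 3. Computing $u_{R+1}$ reads at most $r=(R+1)\ell\lesssim R\log d$ bits. Set
$$s=\lfloor cd/r^3\rfloor,\qquad K=\lceil N/s\rceil,$$
and take $W$ from Lemma 4.

Since $B\ge d^2$ and $\kappa_0\ge1$, we have $s\gtrsim d^{8/(3q+2)}$. For large $d$ we also have $r\le d^{1/3}$, $K\le d^q$ and
$$\sqrt d\le W\lesssim\sqrt B\,(R\log d)^2.\tag{9}$$

**The instance.** Cut each player's string into $K$ *pages* of at most $s$ bits. For every page $j$ and possible content $y$, draw independent public standard Gaussian vectors $a_j$ and $b_{j,y}$. Define
$$g_{j,y}=\frac{a_j+b_{j,y}}{\sqrt2},\qquad z_{j,y}=\frac{\sqrt2\,(a_j-b_{j,y})}{d}.$$
For the same pair $(j,y)$, these two vectors are independent.

For any hypothetical pair of strings $Y$, let $Y_j$ be the content of page $j$. Let $\mathcal P(Y)$ be the set of pages read when computing $u_{R+1}(Y)$. Put
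$$z(Y)=\sum_{j\in\mathcal P(Y)}z_{j,Y_j},\qquad\mathcal C=\operatorname{conv}\{z(Y):Y\in\{0,1\}^{2N}\}.$$
This set is public.

For the true input $X$, write $g_j=g_{j,X_j}$. Client $i$ holds $f_i=d^{-2q}Q_i$, where
$$Q_i(w)=\sum_{j\text{ a page of client }i}\big(\langle g_j,w\rangle^q-\mu\|w\|^q\big)+3W\|w\|^q.$$
Fix $X$. The next four properties concern the public Gaussians.

**The instance is admissible.** With probability $1-o(1)$, all $\|g_{j,y}\|\le2\sqrt d$ and all $\|z_{j,y}\|\le4/\sqrt d$. Then $\mathcal C$ lies in the unit ball and $Q_i(w)\le d^{2q}\|w\|^q$.

Apply Lemma 4 to each client's pages outside $\mathcal P(X)$. A convex form of even degree is nonnegative, and $r\mu\le W$. So each $Q_i$ is convex, $Q_i(w)\ge\|w\|^q$, and
$$Q_1(w)+Q_2(w)\ge\sum_{j\in\mathcal P(X)}\langle g_j,w\rangle^q.\tag{10}$$

**The true computation is cheap.** The vector $z(X)$ is independent of all the $g_j$, and $\|z(X)\|^2\lesssim r/d$ with probability $1-o(1)$. By Chebyshev's inequality, with probability at least $0.9$,
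$$Q_1(z(X))+Q_2(z(X))\lesssim(W+\sqrt K)(r/d)^{q/2}\lesssim W(r/d)^{q/2}.\tag{11}$$

**Wrong computations are detected.** Let $\bar g=\sum_{j\in\mathcal P(X)}g_j$. With probability $1-o(1)$, simultaneously for all $j,y$,
$$\Big|\langle\bar g,z_{j,y}\rangle-\mathbf 1[j\in\mathcal P(X),\ y\ne X_j]\Big|\le C\sqrt{rs/d}\le\frac1{4r}.$$
To see this, condition on $z_{j,y}$. The pages other than $j$ contribute a centered Gaussian with variance at most $16r/d$. Page $j$, if present, contributes
$$\langle a_j+b_{j,X_j},\,a_j-b_{j,y}\rangle/d,$$
which has mean $\mathbf 1[y\ne X_j]$. Gaussian and Bernstein tail bounds give failure probability $O(e^{-2s})$ for each of the at most $2K2^s$ pairs. The last inequality holds when the constant in $s$ is small.

If $u_{R+1}(Y)\ne u_{R+1}(X)$, the first read on which the two computations disagree lies in a page used by both. Summing over $\mathcal P(Y)$ gives
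$$\langle\bar g,z(Y)\rangle\ge\mathbf 1[u_{R+1}(Y)\ne u_{R+1}(X)]-\tfrac14.\tag{12}$$

**Every good solution reveals the answer.** Write $\hat w\in\mathcal C$ as a convex combination of the points $z(Y)$, using any fixed rule. Suppose wrong answers have total weight at least $1/2$. Then (12) gives $\langle\bar g,\hat w\rangle\ge1/4$. By (10) and Hölder's inequality,
$$\Gamma(\hat w)\ge\beta:=\tfrac12d^{-2q}4^{-q}r^{1-q}.$$
So whenever $\Gamma(\hat w)<\beta$, a weighted majority vote recovers $u_{R+1}(X)$.

**Conclusion.** These properties hold together with probability at least $0.8$. When they do, (9) and (11) give
$$\frac\beta{\Gamma^*}\gtrsim\frac{d^{q/2}}{W\,r^{(3q-2)/2}}\gtrsim\kappa_0.$$
Alice and Bob can build their losses locally and run the optimization protocol, acting arbitrarily on inadmissible inputs.

If $\kappa\le c\kappa_0$, they recover $u_{R+1}$ with probability at least $0.8\cdot\frac23$. This contradicts Lemma 3 and proves part 1.

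For part 2, note that $\beta\ge2d^{-3q}$ for large $d$. If $\kappa_0$ exceeds a large constant, then $\Gamma^*\le\beta/4$, so every $d^{-3q}$-solution has value below $\beta$. This again contradicts Lemma 3. Hence $\kappa_0\lesssim1$, which is part 2. □
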